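\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\acq}{\mathit{acq}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\fin}{\models_{\mathit{fin}}}
\newcommand{\op}{\mathsf{o}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\cl}{\mathsf{c}}

\begin{document}
\title{CARET analysis of multithreaded programs with lock chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Pushdown Networks (DPNs) describe programs whose threads call recursive procedures and start other threads. Nguyen and Touili showed that single-indexed CARET model checking is decidable for DPNs with finitely many nested, non-reentrant locks. We study this problem when critical sections overlap and form lock chains. If chains have length at most a given $k$, we show that it is NEXPTIME-complete. The lower bound holds already for reachability with two threads and $k=2$. We then allow chains of unbounded length that run through recursive calls, and ask only that no call return with a lock acquired during that call. For such networks, model checking over runs without infinite chains is decidable but not primitive recursive, while over all runs it is undecidable. Both algorithms extend to reentrant locks, provided that no program path releases a lock more often than it has acquired it.
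\end{abstract}

\section{Introduction}

A Dynamic Pushdown Network (DPN) \cite{BMT} represents each thread of a program by a pushdown system that can start further threads. Adding a finite set of locks gives the model of L-DPNs. With unrestricted locking, reachability is undecidable for two threads \cite{KIG}. Most analyses therefore assume \emph{nested} locking, where a thread releases its locks in the reverse order of acquisition. This excludes hand-over-hand locking, where a thread takes the next lock before it gives up the previous one, so that its critical sections form a \emph{lock chain} \cite{K09}.

The logic CARET \cite{AEM} extends LTL with operators that follow the call structure of a run. A single-indexed formula $\bigwedge_i f_i$ imposes a CARET formula $f_i$ on every thread of type $i$. Nguyen and Touili \cite{NT} proved that such formulas can be checked on DPNs and on L-DPNs with nested, non-reentrant locks. We go beyond their result in three ways.
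\begin{itemize}
\item For L-DPNs whose chains have length at most $k$, the problem is NEXPTIME-complete (Theorems~\ref{th:upper} and~\ref{th:complete}). Nested locking is the case $k=1$. Hardness holds for $k=2$, two threads and a reachability property, so this also determines the complexity of Kahlon's pairwise reachability problem \cite{K09}. If $k$, the number of locks and the formula are fixed, polynomial time suffices.
\item We call an L-DPN \emph{leak-free} if no call returns with a lock acquired during that call. A callee may release the locks of its callers, so recursive hand-over-hand locking is allowed. For leak-free L-DPNs we decide whether some run without infinite chains satisfies the formula (Theorem~\ref{th:leak}). This includes reachability. The problem is not primitive recursive, and admitting infinite chains makes it undecidable (Theorem~\ref{th:hard}).
\item Both algorithms extend to regular valuations, and to reentrant locks if no program path releases a lock more often than it has acquired it (Theorem~\ref{th:ext}).
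\end{itemize}

The difficulty is that chains let threads communicate. Chains of length two can force exponentially many exchanges between two threads, and thread creation leaves no bound on the number of participants. We show that, with $m$ locks and chains of length at most $k$, every run can be reordered so that fewer than $(2k+3)^m$ lock operations need to be coordinated. Once these are guessed, a DPN without locks remains. Leak-free threads can exchange unbounded values through their stacks, and for them we use a well-quasi-order on configurations.

\medskip\noindent\textbf{Related work.}
Without locks, single-indexed LTL and CTL were treated in \cite{ST13}, from which we take the fixed point over spawned configurations. A logic richer than CARET is checked in exponential time in \cite{LMOG}. With nested locks, \cite{LMW} treats reachability and \cite{ST16} treats LTL. Mascle, Muscholl and Walukiewicz \cite{MMW} prove EXPTIME-completeness for regular tree objectives. Unlike us they allow the creation of locks, but they require nesting.

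Kahlon introduced bounded lock chains and decided pairwise reachability \cite{K09} and fragments of LTL \cite{K11}, without thread creation. His argument bounds the number of context switches between two threads. Lemma~\ref{lem:cost} is a counterpart for unboundedly many threads. We know of no published matching complexity bounds for bounded chains.

\emph{Contextual} locking \cite{BCMV} requires leak-freeness and also forbids a callee to release a lock of its callers. Under this discipline, pairwise reachability is decidable \cite{BCMV}, and control-point reachability for DPNs is PSPACE-complete \cite{LMSW}. Theorem~\ref{th:leak} shows that the second requirement is not needed to decide reachability. Shortening runs by deleting lock-balanced parts is an idea also used in \cite{LMSW}.

\section{The Temporal Logic CARET}

We follow the conventions of \cite{NT}. A formula is evaluated on an infinite word over $2^{AP}\times\{call,ret,int\}$, where $AP$ is a finite set of propositions. Calls and returns are matched like parentheses. A position $x$ has up to three successors:
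\begin{itemize}
\item its \emph{global} successor is $x+1$;
\item its \emph{abstract} successor is $x+1$ if $x$ is tagged $int$, and the position after the matching return if $x$ is a matched call;
\item its \emph{caller} is the last call before $x$ that is not matched before $x$.
\end{itemize}
Formulas are given by
$\psi ::= e\mid\neg\psi\mid\psi\vee\psi\mid X^b\psi\mid\psi\,U^b\psi$,
where $e$ is a proposition or a tag and $b\in\{g,a,c\}$. The operators $X^b$ and $U^b$ are next and until along the corresponding successor, and $X^b\psi$ is false if that successor is missing. $F^b$ and $G^b$ are derived as usual.

A \emph{visibly pushdown automaton} pushes one symbol at a call, pops one at a matched return, and otherwise leaves its stack unchanged. The tableau construction for CARET gives the only fact about the logic that we need.

\begin{proposition}[\cite{AEM,AM,NT}]\label{prop:vpa}
From a CARET formula $\psi$ one can compute, in time $2^{O(|\psi|)}$, a nondeterministic B\"uchi visibly pushdown automaton that accepts exactly the models of $\psi$.
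\end{proposition}

\section{Dynamic Pushdown Networks with Locks (L-DPNs)}

\subsection{Definitions}

\begin{definition}
An L-DPN $\M$ consists of a set $\mathbb L$ of $m$ locks and processes $\mathcal P_i=(P_i,\Gamma_i,\Delta_i)$, $1\le i\le n$. The $P_i$ are disjoint finite sets of control locations, the $\Gamma_i$ are finite stack alphabets, and each $\Delta_i$ is a finite set of rules
\[
p\gamma\xrightarrow{a,\,call}p'\gamma_1\gamma_2\rhd d,\qquad
p\gamma\xrightarrow{a,\,ret}p'\epsilon\rhd d,\qquad
p\gamma\xrightarrow{a,\,int}p'\gamma_1\rhd d .
\]
The action $a$ is $\tau$, $\acq(l)$ or $\rel(l)$ with $l\in\mathbb L$. The component $d$ is either $\Box$ or a pair $q\omega\in P_j\times\Gamma_j^*$, called a dynamically created local initial configuration (DCLIC).
\end{definition}

In \cite{NT} an internal rule may write any word, and the construction presupposes that a return uncovers the return point of its call. We guarantee this, as in \cite{LMOG}, by letting internal rules write one symbol.

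A thread has a \emph{local configuration} made of a control location, a stack and a set of held locks. A \emph{global configuration} is a finite collection of threads. In a \emph{step}, one thread applies a rule to its location and top symbol. As in \cite{ST16,BCMV}, $\acq(l)$ requires that no thread hold $l$, and $\rel(l)$ requires that the acting thread hold $l$. If $d\ne\Box$, a new thread starts from $d$ with no locks.

We fix an initial global configuration $\G$ in which no lock is held, and count it in $|\M|$. A \emph{global run} is a sequence of steps. A \emph{local run} is a sequence of steps of one thread running alone. Unless stated otherwise, global runs start from $\G$, and local runs from a member of $\G$ or a DCLIC. The steps of any one thread in a global run form a local run.

\medskip\noindent\textbf{Lock chains.}
A \emph{critical section} of a local run is a pair $(a,r)$, where step $a$ acquires a lock and step $r$ is its next release, with $r=\infty$ if there is none. The section \emph{covers} the configurations between these steps. A \emph{chain} is a finite or infinite sequence of sections $(a_1,r_1),(a_2,r_2),\ldots$ of one local run such that
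\[a_j<a_{j+1}<r_j<r_{j+1}\]
for all consecutive members. The \emph{span} of a matched call consists of the steps after it, up to and including its return.

\begin{definition}
$\M$ is \emph{$k$-bounded}, for $k\ge1$, if every chain of every local run has at most $k$ sections. $\M$ is \emph{leak-free} if, in every local run, a section that begins in the span of a matched call also ends in that span.
\end{definition}

We take these properties as promises on the input. Neither implies the other.

\subsection{Single-indexed CARET for L-DPNs}\label{sec:problem}

Let $\lambda$ assign a set of propositions to each control location. An infinite local run yields the word whose $x$-th letter consists of the label of the $x$-th location and the tag of the step leaving it. A global run is \emph{complete} if every thread in it takes infinitely many steps. A thread that stops is modelled by an idle loop, in which it keeps its locks.

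Let $f=\bigwedge_{i=1}^n f_i$. We write $\G\models f$ if there is a complete run in which the word of every thread of $\mathcal P_i$ satisfies $f_i$, for all $i$. We write $\G\fin f$ if there is such a run without an infinite chain. The two relations coincide for $k$-bounded networks.

\emph{Reachability} asks whether some designated initial threads can be at given target locations at the same time. It is a special case of both problems. Add a bottom symbol to all stacks, and let every thread enter an idle loop at any time. Give each designated thread its own copy of its process, whose idle loop is labelled $done$ if it is entered from the target. Impose $F^g done$ on these threads and nothing on the others. This preserves $k$-boundedness and leak-freeness.

\section{Applications}

Consider a server that starts one worker for each request. A worker locks a table, locks one of its entries, unlocks the table, processes the entry recursively, and unlocks the entry. If the processing uses nested locks, this program is $2$-bounded. It is not nested, so \cite{NT} does not apply.

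Now let each worker take a lock $l_0$ and call $visit(0)$ to traverse a shared structure. With indices modulo $3$, the body of $visit(i)$ chooses between $\rel(l_i)$ and
\[
\acq(l_{i+1});\ \rel(l_i);\ visit(i+1);\ \acq(log);\ \rel(log).
\]
Chains are as long as the recursion is deep, and each callee releases a lock of its caller. The program is thus neither $k$-bounded nor contextual, but it is leak-free. The formula
\[
G^g(call\to X^a\,true)\ \wedge\ G^g(call\wedge update\to X^a\,logged)
\]
says that all calls return and that every updating call has been logged when it returns. Here the first conjunct excludes infinite chains, so Theorem~\ref{th:leak} decides whether there is a complete run in which all workers behave in this way.

\section{Single-indexed CARET model-checking for L-DPNs with bounded lock chains}

\subsection{B\"uchi L-DPNs}\label{sec:buchi}

A \emph{B\"uchi L-DPN} has a set of accepting locations. A local run is \emph{accepting} if it visits this set infinitely often, and a global run is accepting if the local runs of all its threads are. We also use conjunctions of a constant number of such conditions, on locations or top symbols. They reduce to one in the usual way.

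As in \cite{NT}, form the product of each $\mathcal P_i$ with the automaton for $f_i$ from Proposition~\ref{prop:vpa}. Every thread starts in the initial state of its automaton, and lock actions are copied. Merge the products into one process with set of locations $P$, and normalize it as follows.
\begin{description}
\item[(N1)] There is one initial thread, the \emph{root}, which spawns the members of $\G$ and then idles in an accepting location. We count its initial configuration as a DCLIC. Every thread starts with a stack of height one, which never becomes empty. For this, keep what remains of the initial stack inside the bottom symbol, so that unmatched returns become internal steps.
\item[(N2)] A rule does at most one of three things: operate on a lock, spawn, or change the stack height. For this, split each rule into three, in that order. A run of the split network gives a run of the original one if each original step is performed at the time of its first part.
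\item[(N3)] The location $p$ records the set $L(p)$ of locks held by the thread, and only rules consistent with $L(p)$ are kept.
\end{description}
The resulting network $\B$ has size $|\M|^{O(1)}2^{O(|f|+m)}$. It inherits $k$-boundedness and leak-freeness from $\M$. It has an accepting run iff $\G\models f$, and one without infinite chains iff $\G\fin f$.

For a set $D$ of DCLICs, let $\Pre(D)$ be the set of DCLICs that have an accepting local run spawning only members of $D$. After deleting all other spawn rules, this is a nonemptiness question for a B\"uchi pushdown system, which is decidable in polynomial time \cite{BEM}.

\subsection{Rescheduling global runs}

A \emph{segment} is a factor of a global run. To \emph{reschedule} it is to reorder its steps, keeping the order within each thread, so that the result can be executed from the same configuration. This changes no local run.

A \emph{block} is a finite sequence of consecutive steps of one thread that contains both ends or neither end of every critical section. A block never operates on the locks that its thread holds at its start, and the thread holds exactly these locks at its end. A single step that is not a lock operation is a block. A segment is \emph{serial} if it is a finite or infinite concatenation of blocks.

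\begin{lemma}\label{lem:cover}
Let $U\subseteq\mathbb L$. If a thread holds some lock of $U$ at every configuration of an interval $I$ of its local run, then a chain of sections on locks of $U$ covers $I$.
\end{lemma}
\begin{proof}
Let $c$ be the first configuration of $I$. Among the sections on $U$ that cover $c$, choose $(a,r)$ with $r$ maximal. If the configuration after step $r$ belongs to $I$, repeat the choice there, obtaining $(a',r')$. Step $r$ is a release, so $a'<r<r'$. By maximality of $r$, the section $(a',r')$ does not cover $c$, so $a<a'$. Continuing in this way gives the chain. \qed
\end{proof}

\noindent\textbf{Pieces.}
Let $\sigma$ be a segment and $U$ the set of locks on which it operates. Cut the steps of each thread in $\sigma$ into \emph{pieces}, at all configurations where that thread holds no lock of $U$. A piece is \emph{initial} if its thread holds a lock of $U$ before its first step. It is \emph{final} if it is infinite or its thread holds a lock of $U$ after its last step. All other pieces are blocks.

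A lock of $U$ that is held at the start of $\sigma$ is released in $\sigma$, so its holder has an initial piece. Let $\theta$ be the earliest position in $\sigma$ of a step of a final piece, or $\infty$ if there is none.

\begin{lemma}\label{lem:cut}
Suppose that $\sigma$ is finite or has no final piece, and that all initial pieces end before $\theta$. Then $\sigma$ can be rescheduled as $\sigma_{in}\,\beta\,\sigma_{out}$, where
\begin{itemize}
\item $\sigma_{in}$ consists of the steps of the initial pieces, in their original order;
\item $\beta$ lists the other pieces that begin before $\theta$, one after another, in the order of their first steps;
\item $\sigma_{out}$ consists of the remaining steps, in their original order.
\end{itemize}
Moreover, $\sigma_{in}$ is finite and $\beta$ is serial.
\end{lemma}
\begin{proof}
No piece that begins before $\theta$ is final, and there are at most $m$ initial pieces. This gives the last claim. If $\sigma$ is infinite, $\sigma_{out}$ is empty. The order within each thread is clearly kept.

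A thread created in $\sigma$ has no initial piece. If it has a piece in $\beta$, the step that creates it lies in a piece that begins earlier, hence in $\sigma_{in}$ or earlier in $\beta$. Its steps in $\sigma_{out}$ also follow its creation, since $\sigma_{out}$ comes last and keeps the original order.

It remains to check mutual exclusion for the locks of $U$. Within $\sigma$, each section on such a lock is confined to one piece. The sections in $\sigma_{in}$, which include those open at the start, keep their relative order. No lock of $U$ is held after $\sigma_{in}$ or after any block of $\beta$. The sections in $\sigma_{out}$ again keep their relative order. \qed
\end{proof}

\begin{lemma}\label{lem:tail}
A complete run has no infinite chain iff it can be rescheduled as $\sigma\beta$ with $\sigma$ finite and $\beta$ serial.
\end{lemma}
\begin{proof}
Suppose there is no infinite chain. Let $U$ be the set of locks operated on infinitely often, and take a suffix that operates only on $U$. All sections on $U$ are finite. By Lemma~\ref{lem:cover}, an infinite piece of the suffix would therefore give an infinite chain. As every thread takes infinitely many steps, no piece is final, and Lemma~\ref{lem:cut} applies.

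Conversely, only finitely many sections begin in $\sigma$. If a section of a chain begins in a block of $\beta$, then it and all later sections of the chain lie in that block. \qed
\end{proof}

A segment has \emph{cost} at most $t$ if it has the form $\beta_0e_1\beta_1\cdots e_{t'}\beta_{t'}$ with $t'\le t$, where the $\beta_j$ are serial, possibly empty, and the $e_j$ are lock operations. We call the $e_j$ \emph{pivots}.

\begin{lemma}\label{lem:cost}
In a $k$-bounded network, every complete run can be rescheduled to have cost less than $(2k+3)^m$.
\end{lemma}
\begin{proof}
Let $\kappa(0)=0$ and $\kappa(u)=2\,(k\,\kappa(u-1)+k+1)$. Then $\kappa(u)+1\le(2k+3)^u$. By Lemma~\ref{lem:tail}, it suffices to show that a finite segment $\sigma$ that operates on a set $U$ of at most $u$ locks can be rescheduled to have cost at most $\kappa(u)$. We use induction on $u$. For $u=0$, every step is a block.

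Let $u>0$. Call a finite segment that operates only on $U$ \emph{guarded} if some single thread holds a lock of $U$ at every configuration strictly inside it. By Lemma~\ref{lem:cover}, a chain of at most $k$ sections on $U$ covers these configurations. Set aside the first and last steps of the segment, and the at most $k-1$ releases of the chain that lie between them. At most $k$ factors remain. Throughout each of them one lock of $U$ stays held, so it operates on at most $u-1$ locks. By induction, a guarded segment can be rescheduled to have cost at most $k\,\kappa(u-1)+k+1=\kappa(u)/2$.

Suppose all initial pieces of $\sigma$ end before $\theta$, and apply Lemma~\ref{lem:cut}. Then $\sigma_{in}$ is empty or guarded by the thread whose initial piece ends last. Likewise, $\sigma_{out}$ is empty or guarded by the thread whose final piece begins at $\theta$. The part $\beta$ has cost $0$.

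Otherwise, some initial piece has a step at or after $\theta$. Cut $\sigma$ just before $\theta$. The thread of that initial piece guards the first part, and the thread whose final piece begins at $\theta$ guards the second. In both cases the total cost is at most $\kappa(u)$. \qed
\end{proof}

\subsection{From B\"uchi L-DPNs to B\"uchi DPNs without locks}

We guess the pivots and let each thread check its own part of the guess. No pivot may be performed by two threads, and threads without locks cannot communicate. We therefore give names to the threads that perform pivots, and distribute these names along the creation tree.

\medskip\noindent\textbf{Scripts.}
A \emph{script} is a sequence $S=(x_1,a_1)\cdots(x_t,a_t)$ with $t<(2k+3)^m$, where $x_j\in\{1,\ldots,t\}$ is a \emph{name} and $a_j$ is a lock operation. Starting with all locks free, each acquisition must take a free lock, and each release must be made by the name that holds the lock. Let $H_j$ be the set of locks held after $j$ entries, and $H_j(x)$ the set held by $x$. Unnamed threads use $x=0$, with $H_j(0)=\emptyset$.

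\medskip\noindent\textbf{Computing the network.}
The network $\B_S$ has no locks. Its locations are tuples $(p,j,x,I)$, where $p\in P$, $j\in\{0,\ldots,t\}$ is the \emph{phase}, $x$ is a name or $0$, and $I$ is a possibly empty interval of names reserved for descendants. A location is \emph{at rest} if $L(p)=H_j(x)$. The root starts with $j=x=0$ and $I=[1,t]$. There are three kinds of rules.
\begin{description}
\item[$(\alpha_1)$] Apply a rule of $\B$ that neither spawns nor operates on $H_j$, keeping $j,x,I$.
\item[$(\alpha_2)$] Apply a rule of $\B$ that spawns $q\gamma$. Replace $I$ by $I'$ and start the child at $(q,j,y,J)\gamma$. Here $I'$, $J$ and $\{y\}\setminus\{0\}$ are pairwise disjoint subsets of $I$, and $H_j(y)=\emptyset$.
\item[$(\alpha_3)$] From a location at rest with $j<t$, enter phase $j+1$. If $x=x_{j+1}$, apply at the same time a rule of $\B$ with action $a_{j+1}$. Otherwise change nothing else.
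\end{description}
A local run is accepting if $p$ is accepting infinitely often and the run is infinitely often at rest in phase $t$. The size of $\B_S$ is polynomial in $|\B|$ and $t$. Call a thread \emph{early} if it starts in a phase below $t$.

\begin{lemma}\label{lem:script}
A $k$-bounded $\B$ has an accepting run iff, for some script $S$, the network $\B_S$ has an accepting run with finitely many early threads.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cost}, an accepting run of $\B$ can be taken to be $\beta_0e_1\cdots e_t\beta_t$ with $t<(2k+3)^m$. Number the threads that perform pivots in the preorder of the creation tree, with children ordered by creation. Blocks do not change the sets of held locks. Hence the pivots form a script, a thread $x$ holds exactly $H_j(x)$ between the blocks of $\beta_j$, and these blocks do not operate on $H_j$.

Let each thread perform its steps of $\beta_j$ in phase $j$, and use $(\alpha_3)$ at each pivot after its creation. Let its component $I$ be the set of names of its future children and their descendants, which is an interval by the choice of numbering. A new thread $y$ has performed no pivot, so $H_j(y)=\emptyset$. This gives an accepting run of $\B_S$. Its early threads are created in the finite prefix before $\beta_t$.

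Conversely, take such a run of $\B_S$. By the disjointness condition in $(\alpha_2)$, each name belongs to at most one thread. Every thread starts at rest, and is at rest before and after each use of $(\alpha_3)$. We schedule the underlying local runs of $\B$ phase by phase.

For $j<t$, finitely many threads pass through phase $j$, each with finitely many steps in it. Run them one after another, parents before children. While one runs, the others are at rest. They hold only locks of $H_j$, on which the running thread does not operate, so all its steps are enabled. Next, if one of these threads is named $x_{j+1}$, perform its step $a_{j+1}$. If this step acquires $l$, then $l\notin H_j$, so $l$ is free. All threads are now at rest in phase $j+1$.

In phase $t$, proceed in rounds. In each round, every existing thread advances to its next location at rest. The steps are enabled for the same reason as before, and the resulting run of $\B$ is accepting. \qed
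\end{proof}

\begin{lemma}\label{lem:fix}
One can decide in time polynomial in $|\B_S|$ whether $\B_S$ has an accepting run with finitely many early threads.
\end{lemma}
\begin{proof}
In $\B_S$, let $W_0$ be the greatest set of DCLICs of phase $t$ with $W_0\subseteq\Pre(W_0)$. Let $W_{i+1}=W_i\cup\Pre(W_i)$ and $W=\bigcup_iW_i$. These sets are computable in polynomial time. We claim that the required run exists iff the root is in $W$.

Given the run, the DCLICs of phase $t$ that it uses form a set $D\subseteq\Pre(D)$, so they lie in $W_0$. The early threads form a finite tree, and induction from its leaves puts their DCLICs in $W$.

Conversely, give each member of $W_0$ an accepting local run that spawns only members of $W_0$. Give each member of $W_{i+1}\setminus W_i$ one that spawns only members of $W_i$. Unfolding these choices from the root gives an accepting run. Its tree of early threads has bounded depth. It is finitely branching, because every accepting local run reaches phase $t$. Hence it is finite. \qed
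\end{proof}

We can guess a script, or enumerate all scripts, whose number depends only on $k$ and $m$. Lemmas~\ref{lem:script} and~\ref{lem:fix} then give:

\begin{theorem}\label{th:upper}
For a $k$-bounded L-DPN $\M$ with $m$ locks and a single-indexed CARET formula $f$, whether $\G\models f$ is decidable in nondeterministic time polynomial in $|\M|$, $2^{|f|}$ and $(2k+3)^m$. It is also decidable in deterministic time $g(k,m)\cdot|\M|^{O(1)}\cdot2^{O(|f|)}$ for a computable function $g$.
\end{theorem}

\subsection{A matching lower bound}\label{sec:lower}

Chains can simulate rendezvous \cite{KIG}, but in that simulation the chain grows with every exchange. We arrange exponentially many exchanges so that chains have length two.

\medskip\noindent\textbf{Meetings.}
Let $A$ and $B$ be two threads. A \emph{meeting point} $z$ consists of two locks $z^A$ and $z^B$. For a thread $X$ with partner $Y$, define the letters \emph{open}, \emph{swap} and \emph{close} by
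\[
\op(z)=\acq(z^X),\qquad \sw(z)=\rel(z^X)\,\acq(z^Y),\qquad \cl(z)=\rel(z^Y).
\]
Each thread uses the letters of $z$ cyclically in this order. The \emph{scope} of a swap extends from the preceding $\op(z)$ to the following $\cl(z)$, or forever if there is none. Two swaps, one in each thread, are \emph{synchronous} in a global run if both releases precede both acquisitions.

To exchange bits we use two more locks $d_0,d_1$. The letters $[_b$ and $]_b$ acquire and release $d_b$ in thread $A$, and $d_{1-b}$ in thread $B$.

\begin{lemma}\label{lem:meet}
Consider a swap $\sw(z)$ of $A$ and a swap $\sw(z)$ of $B$ in a global run.
\begin{enumerate}
\item[(a)] If neither scope ends, the swaps are synchronous.
\item[(b)] If their scopes contain the respective members of a synchronous pair, the swaps are synchronous.
\item[(c)] If they are synchronous and each is enclosed in a pair of brackets, both pairs carry the same bit.
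\end{enumerate}
\end{lemma}
\begin{proof}
Whatever one thread does before its member of a synchronous pair precedes whatever the other does after its member. Now $A$ holds $z^A$ from its open to its swap, and $B$ holds $z^A$ from its swap to its close. These two sections are disjoint in time. The section of $B$ cannot come first: in (a) it never ends, and in (b) the open of $A$ precedes the close of $B$. So $A$ releases $z^A$ before $B$ acquires it. The same argument applies to $z^B$, which proves (a) and (b). In (c), the two bracketed sections overlap in time, so they use different locks. \qed
\end{proof}

Conversely, two threads can execute the same word in \emph{lockstep}: they advance letter by letter, and in a swap both release before either acquires.

\medskip\noindent\textbf{Exponentially many meetings.}
Given $N$, take meeting points $x_j,y_j$ for $1\le j\le N$ and $z_j$ for $0\le j\le N$. Let $\mathsf t(y)=\acq(y^X)\,\rel(y^X)$, and define
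\begin{align*}
V_0={}&[_b\ \op(z_0)\,\sw(z_0)\ ]_b,\\
V_j={}&\op(x_j)\,\op(y_j)\,\op(z_j)\,\sw(z_j)\ \ V_{j-1}\ \ \sw(y_j)\,\cl(y_j)\,\cl(z_{j-1})\\
&V_{j-1}\ \ \mathsf t(y_j)\,\sw(x_j)\,\cl(x_j)\,\cl(z_{j-1}).
\end{align*}
Each of the $2^N$ occurrences of $V_0$ in $V_N$ has its own bit $b$. Call a section \emph{long} if it begins in a swap $\sw(z_j)$. By induction, the only section that $V_j$ leaves open is the long section of $z_j$.

\begin{lemma}\label{lem:word}
\begin{enumerate}
\item[(a)] Two threads can both execute $V_N$ and then idle iff they choose the same $2^N$ bits.
\item[(b)] Every chain in a prefix of $V_N$ has length at most two.
\item[(c)] There is a finite control of size $O(N)$ whose local runs perform exactly the prefixes of $V_N$, with arbitrary bits.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With equal bits the threads run in lockstep; both locks of $y_j$ are free at $\mathsf t(y_j)$. For the converse, pair the swaps at equal positions of $V_N$. The swaps of $z_N$ are synchronous by Lemma~\ref{lem:meet}(a). Suppose that the swaps of $z_j$ in some occurrence of $V_j$ are synchronous. They lie in the scopes of $\sw(y_j)$ and $\sw(x_j)$, which are therefore synchronous too. These in turn lie in the scopes of $\sw(z_{j-1})$ in the first and second copy of $V_{j-1}$, respectively. By induction all swaps of $z_0$ are synchronous, and Lemma~\ref{lem:meet}(c) applies.

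(b) At each release, consider the sections that began after the released one and are still open. There are none at the releases in $\sw(z_j)$, $\mathsf t(y_j)$ and the closes. At $]_b$, $\sw(y_j)$ and $\sw(x_j)$, they are all long, and the released section is not long. So of two consecutive sections in a chain, the first is not long and the second is long. This excludes chains of length three.

(c) Use states $in_j$ and $out_j$, starting at $in_N$. From $in_0$, perform $V_0$ and go to $out_0$. For $1\le j\le N$ there are three moves:
\begin{itemize}
\item from $in_j$, perform the first four letters of $V_j$ and go to $in_{j-1}$;
\item from $out_{j-1}$, perform $\sw(y_j)\,\cl(y_j)\,\cl(z_{j-1})$ and go to $in_{j-1}$;
\item from $out_{j-1}$, perform $\mathsf t(y_j)\,\sw(x_j)\,\cl(x_j)\,\cl(z_{j-1})$ and go to $out_j$.
\end{itemize}
The second move begins with $\rel(y_j^X)$ and the third with $\acq(y_j^X)$. The thread holds $y_j^X$ after the first copy of $V_{j-1}$ but not after the second, so only the correct move is enabled. \qed
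\end{proof}

\begin{theorem}\label{th:complete}
Single-indexed CARET model checking for $k$-bounded L-DPNs, with $k$ given in binary, is NEXPTIME-complete. So is reachability. Both problems are hard already for $k=2$, two threads and no spawn rules, with the formula $F^g done$ for each thread.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{th:upper} and Section~\ref{sec:problem}.

For hardness we use the following problem: given two pushdown automata over $\{0,1\}$ and $N$ in unary, do they accept a common word of length $2^N$? It is NEXPTIME-hard. Indeed, the accepting computations of a fixed nondeterministic Turing machine, written with every other configuration reversed, form the intersection of two context-free languages \cite[Section~8.6]{HU}. Fixing the input costs a polynomial factor. Allow arbitrary padding at the end, and encode letters by bit strings whose common length is a power of two. If the machine runs in exponential time, a polynomial $N$ suffices.

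Let each of $A$ and $B$ run the control of Lemma~\ref{lem:word}(c) and simulate one of the automata on the bits it chooses. At $out_N$, if its automaton accepts, the thread enters an idle loop labelled $done$. This network has polynomial size and is $2$-bounded by Lemma~\ref{lem:word}(b). By Lemma~\ref{lem:word}(a), both threads can reach $done$ iff the automata accept a common word of length $2^N$. \qed
\end{proof}

\section{Single-indexed CARET model-checking for leak-free L-DPNs}

\subsection{Runs without infinite chains}

Let $\M$ be leak-free and let $\B$ be the network of Section~\ref{sec:buchi}. Call a global configuration \emph{good} if a serial accepting run starts from it. By Lemma~\ref{lem:tail}, $\G\fin f$ iff a good configuration is reachable. We show that removing threads and suitable stack frames never increases the distance to a good configuration.

\medskip\noindent\textbf{Predicting returns.}
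We refine the labels $exit$ and $unexit$ of \cite{NT}. Replace stack symbols by pairs $(\gamma,q)$, where $q\in P$ is the location that will be reached when this frame is popped, and $q=\bot$ means that it is never popped. Threads start with annotation $\bot$.
\begin{itemize}
\item Internal rules keep the annotation.
\item A return to location $p'$ applies to $(\gamma,q)$ only if $q=p'$.
\item A call that writes $\gamma_1\gamma_2$ replaces $(\gamma,q)$ by $(\gamma_1,q_1)(\gamma_2,q)$ for any $q_1\in P$. If $q=\bot$, it may instead write just $(\gamma_1,\bot)$, predicting that the call never returns.
\end{itemize}
Acceptance now also requires that the top symbol carry $\bot$ infinitely often. Every infinite local run of $\B$ can be annotated in this way: an unmatched call occurs only when no matched call is pending, and infinitely often no matched call is pending. Conversely, every annotated run applies a sequence of rules that is a run of $\B$. We may thus replace $\B$ by the annotated network, which is still leak-free. Exactly the bottom symbol of each stack carries $\bot$.

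\begin{lemma}\label{lem:good}
It is decidable whether a global configuration $C$ is good.
\end{lemma}
\begin{proof}
Let $H$ be the set of locks held in $C$. Delete all rules that operate on $H$, and add the acceptance condition that $L(p)\subseteq H$ infinitely often. In this network, compute the greatest set $W$ of DCLICs with $W\subseteq\Pre(W)$. Then $C$ is good iff each of its threads has an accepting local run that spawns only members of $W$. Indeed, all local runs of a serial accepting run from $C$ obey the added restrictions. Conversely, such local runs can be scheduled in rounds, each thread advancing to its next location with $L(p)\subseteq H$. \qed
\end{proof}

\noindent\textbf{Ordering configurations.}
Consider a local configuration $p\,(\gamma_0,q_0)\cdots(\gamma_h,q_h)$, written with the top of the stack first. Its \emph{front} is $(p,\gamma_0,q_0)$, and its \emph{body} is the word
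\[(q_0,\gamma_1,q_1)(q_1,\gamma_2,q_2)\cdots(q_{h-1},\gamma_h,q_h).\]
Write $c\preceq c'$ if the fronts are equal and the body of $c$ is a scattered subword of the body of $c'$. Write $C\preceq C'$ if there is an injection $\iota$ from the threads of $C$ to those of $C'$ with $c\preceq\iota(c)$ for all $c$. Higman's lemma \cite{Hig} states that finite sequences over a well-quasi-order are well-quasi-ordered by embedding. Applied twice, it shows that every infinite sequence of global configurations contains $C_i\preceq C_j$ with $i<j$.

\begin{lemma}\label{lem:local}
Let $c\preceq c'$, where $c'$ occurs in a local run. Every accepting local run from $c'$ becomes an accepting local run from $c$ after deleting finitely many disjoint blocks.
\end{lemma}
\begin{proof}
Write $c'$ as above. If $h=0$, then $c=c'$. Otherwise, by the acceptance condition, the run pops all frames except the bottom one. It thus factors as $\pi_0\pi_1\cdots\pi_h$, where for $i<h$ the part $\pi_i$ ends by popping frame $i$ and entering $q_i$. For $i\ge1$, the part $\pi_i$ starts at $q_{i-1}$ with $(\gamma_i,q_i)$ on top and never reads a lower frame.

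Keep $\pi_0$ and those $\pi_i$ whose body letters are used by the embedding. These include $\pi_h$, since only the last letter of a body contains $\bot$. The kept parts form an accepting run from $c$.

Let $\pi_i\cdots\pi_j$ be a maximal deleted factor. The kept frames on its two sides are adjacent in $c$, so $q_{i-1}=q_j$. The factor ends with the return of a call made before $c'$. By leak-freeness, every section open after this return began before $c'$, and is therefore open throughout the factor. These sections account for all locks of $L(q_j)=L(q_{i-1})$. So the same sections are open at both ends of the factor, which makes it a block. \qed
\end{proof}

\begin{lemma}\label{lem:mono}
Let $C\preceq C'$ with $C'$ reachable. If a good configuration is reachable from $C'$ in $s$ steps, then one is reachable from $C$ in at most $s$ steps.
\end{lemma}
\begin{proof}
Take an accepting run $\sigma\beta$ from $C'$ with $|\sigma|=s$ and $\beta$ serial. Delete the threads of $C'$ outside the image of $\iota$. In the other threads of $C'$, delete the blocks given by Lemma~\ref{lem:local}. Delete also, recursively, all threads created by deleted steps.

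Critical sections are removed as a whole, and the remaining ones keep their relative order. So the result is an accepting run from $C$. For the same reason, what remains of a block of $\beta$ is empty or a block. The configuration reached after the remaining steps of $\sigma$ is therefore good. \qed
\end{proof}

We can now use the finite reachability tree from the theory of well-structured systems \cite{FS}.

\begin{theorem}\label{th:leak}
Given a leak-free L-DPN and a single-indexed CARET formula $f$, it is decidable whether $\G\fin f$. In particular, reachability is decidable for leak-free L-DPNs.
\end{theorem}
\begin{proof}
Explore the tree of finite runs of $\B$, and stop a branch at $C'$ if $C\preceq C'$ for an earlier configuration $C$ of that branch. The tree is finitely branching and has no infinite branch, so it is finite. Answer yes iff it contains a good configuration, using Lemma~\ref{lem:good}. By Lemma~\ref{lem:mono}, a shortest run to a good configuration contains no $C_i\preceq C_j$ with $i<j$. If there is such a run, it therefore lies in the tree. \qed
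\end{proof}

\subsection{Complexity and the role of infinite chains}

An \emph{incrementing counter automaton} has a finite control and counters that start at zero. A transition increments a counter, decrements a positive counter, or tests a counter for zero. Before each transition, the counters may grow arbitrarily. By \cite[Theorem~2.9(b)]{DL}, the existence of a nonempty finite run ending in an accepting state is not primitive recursive, and the existence of a run that visits accepting states infinitely often is undecidable. (In \cite{DL} counters may also grow after a transition. Such growth can be postponed to the next one.)

We simulate such an automaton by a \emph{controller} thread, which makes no calls, and two \emph{storage} threads per counter. Each storage thread shares a separate set of locks with the controller: meeting points $z,u_0,u_1,v_0,v_1$ and bit locks as in Section~\ref{sec:lower}, and two locks $w_1,w_2$.

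\medskip\noindent\textbf{Sessions.}
Fix a storage thread. The controller first acquires $w_1$ and $w_2$. Both threads then perform $\op(u_0)\,\op(z)\,\sw(z)$, and never close $z$. After that they repeat \emph{sessions}, each made of four parts.
\begin{enumerate}
\item Each performs $\op(v_0)\,\op(u_1)\,[_b\,\sw(u_0)\,]_b\,\cl(u_0)$. A thread that chooses $b=0$ ends the protocol here. The storage thread then idles in a location labelled $done$.
\item Each performs $T_0\cdots T_{p-1}E_p$ for some $p\ge0$ of its choice. With the indices of $v$ taken modulo $2$,
\[T_i=\op(v_{i+1})\,[_1\,\sw(v_i)\,]_1\,\cl(v_i),\qquad E_p=[_0\,\sw(v_p)\,]_0\,\cl(v_p).\]
The storage thread makes a recursive call after each $T_i$.
\item The controller performs some number $q$ of \emph{windows}. For each pending call, the storage thread performs one \emph{probe} and returns. Here
\begin{align*}
\text{window}&=\rel(w_1)\,\acq(w_1)\,\rel(w_2)\,\acq(w_2),\\
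\text{probe}&=\acq(w_1)\,\rel(w_1)\,\acq(w_2)\,\rel(w_2).
\end{align*}
\item Each performs $\op(u_0)\,\sw(u_1)\,\cl(u_1)$.
\end{enumerate}
The network is leak-free. A storage thread performs parts 1 and 4 outside all calls. It releases every lock acquired in part 2 before its first return, and a probe releases its own locks.

\begin{lemma}\label{lem:session}
In a complete run, the two threads make the same choices of $b$ and $p$, and $q\ge p$ in every session that the controller finishes. Conversely, every session with equal choices and $q\ge p$ can be executed.
\end{lemma}
\begin{proof}
The swaps of $z$ are synchronous by Lemma~\ref{lem:meet}(a). The scope of every later swap contains an earlier swap. We argue by induction along the swaps of the controller. If all bits so far agree, the storage thread reaches the corresponding swap, since it takes infinitely many steps. The two swaps are synchronous by Lemma~\ref{lem:meet}(b), and their bits, if any, agree by Lemma~\ref{lem:meet}(c).

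The $p$ probes lie between the synchronous swaps in $E_p$ and in part 4. During this time the controller gives up $w_1$ only in the $q$ windows of the session. Two probes cannot take $w_1$ in the same window. Between these acquisitions the storage thread needs $w_2$, which the controller holds until it has taken $w_1$ back. Hence $q\ge p$.

For the converse, run parts 1, 2 and 4 in lockstep, and place the $i$-th probe in the $i$-th window. \qed
\end{proof}

\begin{theorem}\label{th:hard}
For leak-free L-DPNs, even without spawn rules:
\begin{enumerate}
\item[(a)] reachability, and hence deciding $\G\fin f$, is not primitive recursive;
\item[(b)] whether $\G\models f$ is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
The controller stores the state of the counter automaton. Between simulated transitions, one storage thread of each counter has just finished part 2, and its number $p$ is the value of the counter. Initially the controller sets this up with $p=0$. The other storage thread is between sessions.

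To simulate a transition, the controller treats each counter as follows. It opens a session with the second thread. It then repeats, any number of times, one window for the first thread and one $T_i$ for the second. It adds one more $T_i$ if the counter is incremented, and one more window if it is decremented. If the counter is tested for zero, it makes no repetition. Finally it ends part 2 with the second thread and finishes the session with the first. The two threads exchange roles. All this needs only a finite control, since the controller records just the parity of $i$.

The new value of the counter is the result of applying the transition to the number $q$ of windows. By Lemma~\ref{lem:session}, the only constraint that the first thread puts on $q$ is that it be at least the old value. So the controller simulates exactly the runs of the incrementing automaton.

For (a), after a transition into an accepting state, let the controller optionally finish all open sessions, send $b=0$ to every storage thread, and idle at $done$. All threads can be at $done$ together iff the automaton has an accepting finite run.

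For (b), let $acc$ label the locations where the controller has just completed a transition into an accepting state. Impose $G^gF^g acc$ on the controller and nothing on the other threads. An infinite simulation gives infinitely many sessions to every storage thread, so it is a complete run. Thus $\G\models f$ iff the automaton can visit accepting states infinitely often. Both reductions take polynomial time. \qed
\end{proof}

\section{Regular Valuations and Reentrant Locks}

\noindent\textbf{Regular valuations.}
Suppose that the truth of each proposition depends on the location and the stack through a finite automaton. As in \cite{EKS,NT}, we store in each stack symbol the states of deterministic automata that read the stack from the bottom. The truth of a proposition then depends only on the location and the top symbol, which suffices for the product of Section~\ref{sec:buchi}. This multiplies the size of $\M$ by a factor at most exponential in the size of the valuation. It does not affect locks, calls or returns.

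\medskip\noindent\textbf{Reentrant locks.}
In the reentrant semantics, each thread has a count for each lock. The action $\acq(l)$ increments the count and requires that all other threads have count zero for $l$. The action $\rel(l)$ decrements it. A critical section is a maximal period with positive count, and $k$-boundedness and leak-freeness refer to these sections.

A \emph{path} is a sequence of pushdown steps of one thread in which lock constraints are ignored. We call $\M$ \emph{sound} if no path from a member of $\G$ or a DCLIC releases a lock more often than it has acquired it. Some such assumption is needed for leak-free networks. If a release can serve as a decrement that blocks at zero, reachability is undecidable even under contextual locking \cite{BCMV}.

Reentrancy is known to be removable when lock scopes are tied to procedure calls \cite{KLR}. We remove it without that restriction. In a sound network, zero is the least possible count, so a zero count can be recognized by checking that a path has least weight. Least weights of derivations are used in a related way to check that a context-free language is balanced \cite{TM}.

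\begin{lemma}\label{lem:reent}
A sound reentrant B\"uchi L-DPN $\B$ satisfying (N1) and (N2) can be transformed in time $|\B|^{O(1)}2^{O(m)}$ into a non-reentrant one. Up to annotations and silent steps, the two have the same runs and the same critical sections.
\end{lemma}
\begin{proof}
Fix a lock $l$. The \emph{weight} of a path is its number of $\acq(l)$ minus its number of $\rel(l)$. A \emph{head} is a location together with a top symbol. For a reachable head $e$, let $\phi(e)$ be the least weight of a path from a DCLIC to a configuration with head $e$. Let $\psi(e,h)$ be the least weight of a path from head $e$ to head $h$ in which all calls and returns are matched, if there is one. Soundness gives $\phi(e)\ge0$ and $\phi(e)+\psi(e,h)\ge0$, so these minima exist. It also gives $\psi(e,e)=0$, since a negative loop could be repeated.

These paths are generated by a context-free grammar of polynomial size. As their weights are bounded below, each minimum is attained by a derivation with no repeated nonterminal on a branch. So $\phi$ and $\psi$ are computed by polynomially many rounds of value iteration, on numbers with polynomially many bits.

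Each frame stores the head $e$ at which it was entered. Let $h$ be its current head or, if it is suspended, the head at which it made its call, which it then stores too. The frame also stores two bits:
\begin{itemize}
\item $\xi$ says that the count on entry was $\phi(e)$;
\item $\eta$ says that the weight of the path from the entry to $h$ is $\psi(e,h)$.
\end{itemize}
Both are true when a thread starts. They are updated as follows.
\begin{itemize}
\item After an internal step of weight $w$ to head $h'$, the new $\eta$ holds iff $\eta$ held and $\psi(e,h)+w=\psi(e,h')$.
\item After a call that enters head $e'$, the new frame has $\eta$ true. Its $\xi$ holds iff $\xi$ and $\eta$ hold in the caller and $\phi(e)+\psi(e,h)=\phi(e')$.
\item Suppose a frame with entry $e'$ returns from head $h'$, and its caller resumes at head $h''$. The caller's new $\eta$ holds iff $\eta$ held in both frames and $\psi(e,h)+\psi(e',h')=\psi(e,h'')$. This update takes one extra silent step.
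\end{itemize}
In each case the actual weight is a sum of terms, each at least its own minimum, and the sum of these minima is at least the new minimum. The new minimum is attained iff all these inequalities are equalities. So the updates are correct. In the same way, the current count is zero iff the top frame has $\xi$ and $\eta$ true and $\phi(e)+\psi(e,h)=0$.

Do this for all locks at once, sharing the stored heads. Finally, replace $\acq(l)$ by $\tau$ unless the count is zero before it, and $\rel(l)$ by $\tau$ unless the count is zero after it. \qed
\end{proof}

Apply Lemma~\ref{lem:reent} in Section~\ref{sec:buchi}, just before (N3). The size of $\B$ remains exponential in the input, also after encoding a regular valuation, and we obtain:

\begin{theorem}\label{th:ext}
Consider single-indexed CARET formulas with regular valuations, and L-DPNs that are either non-reentrant, or reentrant and sound. Whether $\G\models f$ is in NEXPTIME for $k$-bounded networks, with $k$ given in binary. Whether $\G\fin f$ is decidable for leak-free networks.
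\end{theorem}

\begin{thebibliography}{99}
\bibitem{AEM} R.~Alur, K.~Etessami, P.~Madhusudan. A temporal logic of nested calls and returns. TACAS, 2004.
\bibitem{AM} R.~Alur, P.~Madhusudan. Visibly pushdown languages. STOC, 2004.
\bibitem{BCMV} R.~Bonnet, R.~Chadha, P.~Madhusudan, M.~Viswanathan. Reachability under contextual locking. Logical Methods in Computer Science 9(3:21), 2013.
\bibitem{BEM} A.~Bouajjani, J.~Esparza, O.~Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR, 1997.
\bibitem{BMT} A.~Bouajjani, M.~M\"uller-Olm, T.~Touili. Regular symbolic analysis of dynamic networks of pushdown systems. CONCUR, 2005.
\bibitem{DL} S.~Demri, R.~Lazi\'c. LTL with the freeze quantifier and register automata. ACM Transactions on Computational Logic 10(3), 2009.
\bibitem{EKS} J.~Esparza, A.~Ku\v{c}era, S.~Schwoon. Model checking LTL with regular valuations for pushdown systems. Information and Computation 186(2), 2003.
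\bibitem{FS} A.~Finkel, Ph.~Schnoebelen. Well-structured transition systems everywhere! Theoretical Computer Science 256, 2001.
\bibitem{Hig} G.~Higman. Ordering by divisibility in abstract algebras. Proceedings of the London Mathematical Society (3) 2, 1952.
\bibitem{HU} J.~E.~Hopcroft, J.~D.~Ullman. Introduction to Automata Theory, Languages, and Computation. Addison-Wesley, 1979.
\bibitem{K09} V.~Kahlon. Boundedness vs.\ unboundedness of lock chains: characterizing decidability of pairwise CFL-reachability for threads communicating via locks. LICS, 2009.
\bibitem{K11} V.~Kahlon. Reasoning about threads with bounded lock chains. CONCUR, 2011.
\bibitem{KIG} V.~Kahlon, F.~Ivan\v{c}i\'c, A.~Gupta. Reasoning about threads communicating via locks. CAV, 2005.
\bibitem{KLR} N.~Kidd, A.~Lal, T.~Reps. Language strength reduction. SAS, 2008.
\bibitem{LMOG} R.~Lakenbrink, M.~M\"uller-Olm, C.~Ohrem, J.~Gutsfeld. A navigation logic for recursive programs with dynamic thread creation. VMCAI, 2024. arXiv:2310.19579.
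\bibitem{LMSW} P.~Lammich, M.~M\"uller-Olm, H.~Seidl, A.~Wenner. Contextual locking for dynamic pushdown networks. SAS, 2013.
\bibitem{LMW} P.~Lammich, M.~M\"uller-Olm, A.~Wenner. Predecessor sets of dynamic pushdown networks with tree-regular constraints. CAV, 2009.
\bibitem{MMW} C.~Mascle, A.~Muscholl, I.~Walukiewicz. Model-checking parametric lock-sharing systems against regular constraints. CONCUR, 2023.
\bibitem{NT} H.-V.~Nguyen, T.~Touili. CARET analysis of multithreaded programs. arXiv:1709.09006, 2017.
\bibitem{ST13} F.~Song, T.~Touili. Model checking dynamic pushdown networks. APLAS, 2013.
\bibitem{ST16} F.~Song, T.~Touili. LTL model-checking for dynamic pushdown networks communicating via locks. arXiv:1611.02528, 2016.
\bibitem{TM} A.~Tozawa, Y.~Minamide. Complexity results on balanced context-free languages. FoSSaCS, 2007.
\end{thebibliography}
\end{document}
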